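# Correlation in Posetal Games: Exact Conditions for the Existence of Equilibria with Prioritized Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract**—Robots with prioritized objectives may have no pure Nash equilibrium. If priorities apply to expected costs, they may have no mixed or correlated equilibrium either. We determine when a correlated equilibrium is guaranteed in finite posetal games. Each player has safety metrics, which are assumed to admit a stable set of joint actions such as the collision-free ones. It also has an arbitrary poset of private metrics, none of which outranks a safety metric. Draw an arc from one player to another when the first affects a private metric of the second, and call the arc soft when only minimal metrics are affected. We prove that every game with this structure has a correlated equilibrium if and only if every directed cycle contains at least two soft arcs. The equilibrium stays in the stable set with probability one and, given that set, is computable in time polynomial in the cost tables. In contrast, when every player has a safety metric above all its private ones, mixed Nash equilibria are guaranteed only for acyclic graphs. We also give an exact criterion when metrics are shared at arbitrary ranks, provided that each is either personal or allowed to depend on all players.

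## I. Introduction

A traffic light does not force anybody to stop. It gives each driver a recommendation, and following it is sensible when the others do the same. Game theory calls this arrangement a correlated equilibrium [1]. With scalar costs, every finite game has one.

Robots are increasingly specified by priorities instead of scalar costs [2]. In the posetal games of Zanardi et al. [3], each player ranks its metrics by a partial order, so that no gain in comfort compensates for a collision.

Two obstacles arise when such players interact. First, the known guarantees for pure equilibria ask the coupled objectives to be aligned. This is reasonable for collisions, but vehicles may well compete for position. Second, randomization works poorly with priorities. A player mixes only when it is indifferent, and a lower metric breaks every tie that a higher one leaves. Nash's theorem therefore fails [4], and so does the existence theorem for correlated equilibria.

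This work asks how much disagreement prioritized players can have before stable joint behavior is lost. The answer depends on who affects whom, and at which rank.

### A. Related Work

Zanardi et al. obtain pure equilibria from potential functions, for lexicographic preferences in [5] and for posets in [3]. Games of ordered preference [6] address computation in continuous spaces. Lercher et al. [7] derive posetal games from legal guidelines, which players refine with private objectives. These works concern pure strategies.

If lotteries are compared by stochastic dominance, mixed equilibria exist, because Nash's theorem applies to any strictly order-preserving utility. See [8] for games with ordered outcomes. That comparison does not make a player prefer a sure delay to a small risk of collision. We apply the priorities to expected metrics, which does. Under this convention Shapley proved existence for unordered metrics [9], and Fishburn gave a counterexample for lexicographic ones [4]. Later work tests individual games [10], [11] or weakens the equilibrium notion [12].

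For scalar costs, Boufous et al. [13, Thm. 2] give an existence theorem for correlated equilibria constrained to a compact convex set of distributions. It covers the special case of our positive result in which each player's private metrics can be merged into one cost. Our proof does not use it. We build on the stationary-distribution argument of Hart and Schmeidler [14] and Nau and McCardle [15], and on Myerson's dual reduction [16]. To our knowledge, the priority structures that guarantee correlated equilibria have not been characterized before.

### B. Statement of Contribution

We consider finite action sets and compare lotteries by their expected metrics. The first two results assume that the safety metrics admit a safe set (Def. 5).

- We prove that a correlated equilibrium is guaranteed exactly when every cycle of the dependency graph has two or more soft arcs (Thm. 8). It can be supported on any given safe set and found by linear programming. When the condition fails, some game has no coarse correlated equilibrium either.
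- We characterize the guarantee of mixed Nash equilibria when every player ranks a safety metric above all its private ones, and when there are no safety metrics (Thm. 14). In the first case it holds only for acyclic graphs, where pure equilibria already exist.
- We allow metrics to be shared in any pattern and at any rank, each metric being personal or allowed to depend on all players. A correlated equilibrium is then guaranteed exactly when no priorities remain after the uncontested metrics have been removed from the top (Thm. 16).

*Manuscript organization:* Sec. II gives the model. Sec. III proves the main theorem. Sec. IV treats independent randomization and shared metrics. Sec. V illustrates the results on driving games.

## II. Preliminaries

We write $\Delta(X)$ for the distributions on a finite set $X$, and $\le_{\rm lex}$ for the lexicographic order. Functions on joint actions are extended to distributions by expectation.

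### A. Preferences over lotteries

**Definition 1** (Posetal game [2], [3]). There is a finite set $\mathcal A$ of players. Player $i$ has a finite action set $\Gamma_i$, and $\Gamma=\prod_i\Gamma_i$. Its *preference* $\mathsf P_i$ is a finite poset of *metrics* $m:\Gamma\to\mathbb R$, which are costs. Higher elements have higher priority. For $\mu,\nu\in\Delta(\Gamma)$, consider the metrics of $\mathsf P_i$ on which $\mu$ and $\nu$ differ. We write $\nu\prec_i\mu$ if this set is nonempty and each of its maximal elements $m$ satisfies $m(\nu)<m(\mu)$.

A metric is *personal* if it depends only on its owner's action.

**Definition 2** (Equilibria). A *deviation* of player $i$ is a map $\varphi:\Gamma_i\to\Delta(\Gamma_i)$. The distribution $\mu^\varphi$ is obtained by drawing $\gamma\sim\mu$ and replacing $\gamma_i$ with a draw from $\varphi(\gamma_i)$. The deviation is *profitable* if $\mu^\varphi\prec_i\mu$. We call $\mu$

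- a *correlated equilibrium* (CE) if no deviation is profitable;
- a *coarse* CE if no deviation to one fixed action is profitable;
- a *mixed Nash equilibrium* (NE) if it is a CE and a product distribution, and a *pure* NE if it is a CE and a point mass.

The next lemma is a form of the refinement principle of [3].

**Lemma 3.** List an upper set of $\mathsf P_i$ in an order compatible with the priorities, highest first. Suppose that all unlisted metrics are minimal, and append their sum to the list. If $\nu\prec_i\mu$, the resulting vector is lexicographically smaller at $\nu$ than at $\mu$.

*Proof.* If some listed metric differs, the first such metric is maximal among all that differ, so it is smaller at $\nu$. Otherwise only minimal metrics differ. They are pairwise incomparable, so each is smaller at $\nu$, and so is the sum. ∎

### B. Safety metrics and private metrics

**Definition 4** (Structure). A *structure* specifies the players and, for each player $i$:

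- an abstract finite poset $\mathsf P_i$;
- an upper set of $\mathsf P_i$, possibly empty, whose elements are the *safety* metrics, the others being *private*;
- for each private metric, a *scope*, which is a set of players containing $i$.

A *game on the structure* is any posetal game with these posets in which each private metric depends only on the actions in its scope. Safety metrics may depend on all actions.

**Definition 5** (Safe set). For each player $i$, fix a vector $h_i$ that lists its safety metrics in an order compatible with the priorities. A nonempty set $Z\subseteq\Gamma$ is *safe* if, for all $\gamma\in Z$, $i\in\mathcal A$ and $b\in\Gamma_i$,
$$h_i(b,\gamma_{-i})\ge_{\rm lex}h_i(\gamma),$$
and equality implies $(b,\gamma_{-i})\in Z$.

This is the notion of a strict equilibrium set [17], applied to the safety metrics alone. There are three basic examples.

1. If safety metrics are absent or constant, $Z=\Gamma$ is safe.
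2. Suppose that safety metrics are nonnegative and that all of them vanish at some joint action. Suppose also that a player who creates a violation by deviating from such a joint action incurs one itself, as happens with collisions. Then the violation-free joint actions form a safe set.
3. Suppose that all players use the same chain of safety metrics, each a sum of a personal term and symmetric pairwise terms. Counting each term once gives an exact potential at every rank. The lexicographic minimizers of these potentials form a safe set, even when violations are unavoidable.

No alignment is assumed among private metrics. We record only their dependencies.

**Definition 6** (Dependency graph). The vertices are the players. For $j\ne i$, there is an arc $j\to i$ if $j$ lies in the scope of a private metric of $i$. The arc is *hard* if some such metric is not minimal in $\mathsf P_i$, and *soft* otherwise.

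## III. Correlated Equilibria of Posetal Games

### A. On the existence of CE

**Condition 7.** Every directed cycle of the dependency graph contains at least two soft arcs.

Read a hard arc $j\to i$ as "$i$ defers to $j$". Cond. 7 then says that no player has a private stake in anybody who defers to it, directly or through others.

**Theorem 8.** For every structure, the following are equivalent.

1. Cond. 7 holds.
2. For every game on the structure and every safe set $Z$ of that game, there is a CE supported on $Z$.
3. Every game on the structure that has a safe set has a coarse CE.

Clearly 2) implies 3). We show next that 3) implies 1). The main implication, from 1) to 2), occupies Secs. III-B to III-D.

*Proof that 3) implies 1).* Suppose that a cycle $1\to2\to\dots\to n\to1$ has at most one soft arc. Number its players so that all arcs are hard except possibly $n\to1$. Give these players the actions $\{0,1\}$, and give every other player a single action.

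For $2\le i\le n$, choose a nonminimal private metric $p_i$ of player $i$ whose scope contains $i-1$, and a metric $q_i$ below it. Choose a private metric $p_1$ of player 1 whose scope contains $n$. Set
$$p_1=\mathbf 1[\gamma_1=\gamma_n],\qquad p_i=\mathbf 1[\gamma_i>\gamma_{i-1}],\qquad q_i=\mathbf 1[\gamma_i=0]\quad(i\ge2).$$
All other metrics are zero, so $\Gamma$ is safe.

Let $\mu$ be a coarse CE. Player $i\ge2$ can obtain $p_i=0$ by always playing 0. Hence $p_i(\mu)=0$, and $\gamma_n\le\dots\le\gamma_1$ almost surely. It follows that
$$p_1(\mu)=\mu(\gamma_n=1)+\mu(\gamma_1=0).$$
By always playing 1, player 1 would pay only the first term. So $\gamma_1=1$ almost surely.

If $\gamma_{i-1}=1$ almost surely, always playing 1 gives player $i$ the values $p_i=q_i=0$. By induction, all players on the cycle play 1 almost surely. Player 1 then profits from playing 0, a contradiction. ∎

### B. Certificates of nonexistence

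Fix a game and a safe set $Z$. For each player $i$ define functions $f_i^0,\dots,f_i^{L_i}$, where $L_i\ge1$:

- $f_i^0$ is the indicator of $\Gamma\setminus Z$;
- $f_i^1,\dots,f_i^{L_i-1}$ are the nonminimal private metrics, in an order compatible with the priorities;
- $f_i^{L_i}$ is the sum of the minimal private metrics, or zero if there are none.

Put $v_i=(f_i^1,\dots,f_i^{L_i})$. A *switch* of player $i$ is a triple $d=(i,a,b)$ with distinct $a,b\in\Gamma_i$. Its *gains* are the linear functions
$$g_d^k(\mu)=\sum_{\gamma_{-i}}\mu(a,\gamma_{-i})\big(f_i^k(a,\gamma_{-i})-f_i^k(b,\gamma_{-i})\big).$$
For $\mu\in\Delta(Z)$ we have $g_d^0(\mu)\le0$, with equality exactly when the switch almost surely stays in $Z$.

**Lemma 9.** A distribution $\mu\in\Delta(Z)$ is a CE if
$$\big(g_d^0(\mu),\dots,g_d^{L_i}(\mu)\big)\le_{\rm lex}0\quad\text{for every switch }d=(i,a,b).\tag{1}$$

*Proof.* Consider the gain of a switch $d$ on the vector $(h_i,v_i)$. If $g_d^0(\mu)<0$, Def. 5 makes its gain on $h_i$ lexicographically negative. If $g_d^0(\mu)=0$, the switch stays in $Z$. Def. 5, applied in both directions, then shows that $h_i$ is unchanged, and (1) bounds the gain on $v_i$. In both cases the gain on $(h_i,v_i)$ is $\le_{\rm lex}0$.

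The gain of a deviation is a nonnegative combination of gains of switches, so it is also $\le_{\rm lex}0$. By Lemma 3, the deviation is not profitable. ∎

The solutions of (1) need not form a closed set. We therefore apply duality in stages.

Let $E\subseteq\Delta(Z)$ be a nonempty polytope. The *level* of $d=(i,a,b)$ on $E$ is the least $k<L_i$ for which $g_d^k$ is not identically zero on $E$. If such a $k$ exists, $d$ is an *upper* switch. Otherwise $d$ is a *bottom* switch and has level $L_i$.

**Lemma 10** (Certificate). Suppose that (1) has no solution in $\Delta(Z)$. Then there are polytopes
$$\Delta(Z)=E_0\supseteq E_1\supseteq\dots\supseteq E_T=\emptyset,\qquad E_{T-1}\neq\emptyset,$$
and weights $\lambda_d^t\ge0$ with $\sum_d\lambda_d^t\le\frac12$, such that the following holds for $1\le t\le T$. Let $\ell_t(d)$ be the level of $d$ on $E_{t-1}$. Put $w_d^t=\lambda_d^t\,g_d^{\ell_t(d)}$, and let $W_i^t$ be the sum of $w_d^t$ over the switches of player $i$. Then
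$$\sum_iW_i^t\ge0\quad\text{on }E_{t-1},\tag{2}$$
$$E_t=\Big\{\mu\in E_{t-1}:\ \sum_iW_i^t(\mu)=0,\ \ w_d^t(\mu)=0\text{ for all }d\text{ upper on }E_{t-1}\Big\}.\tag{3}$$

*Proof.* We use Motzkin's transposition theorem [18]: if $Ax<0$, $Bx\le0$ has no solution, then $y^\top A+z^\top B=0$ for some $y,z\ge0$ with $y\ne0$.

Suppose that $E_{t-1}\neq\emptyset$ has been constructed. None of its points has $g_d^{\ell_t(d)}<0$ for all upper $d$ and $g_d^{\ell_t(d)}\le0$ for all bottom $d$, since such a point would solve (1). Write this system in terms of nonnegative weights on the vertices of $E_{t-1}$, with the further strict inequality that the weights have positive sum. Motzkin's theorem gives $\lambda_0\ge0$ and $\lambda_d^t\ge0$ with
$$\sum_d\lambda_d^t\,g_d^{\ell_t(d)}\ge\lambda_0\quad\text{on }E_{t-1},$$
where $\lambda_0>0$ or $\lambda_d^t>0$ for some upper $d$.

Rescale these numbers so that $\sum_d\lambda_d^t\le\frac12$, and define $E_t$ by (3). If $\lambda_0>0$, then $E_t$ is empty. Otherwise (3) imposes an equation that does not hold identically on $E_{t-1}$, so $E_t$ is empty or has smaller dimension. The construction therefore terminates. ∎

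We now fix such a certificate and show that Cond. 7 forces $E_T$ to contain a product distribution. This distribution only refutes the certificate. It need not be an equilibrium.

### C. Markov chains of a certificate

A *profile* is a tuple $\sigma=(\sigma_i)_i$ of mixed strategies, written as row vectors and identified with their product distribution. It is *safe* if its support lies in $Z$. For $d=(i,a,b)$,
$$g_d^k(\sigma)=\sigma_i(a)\big(f_i^k(a,\sigma_{-i})-f_i^k(b,\sigma_{-i})\big).$$

At stage $t$, the words upper and bottom refer to $E_{t-1}$. Given $\sigma_{-i}$, call $d$ *enabled* if it is a bottom switch, or if its level $k$ satisfies
$$1\le k<L_i\quad\text{and}\quad f_i^k(b,\sigma_{-i})<f_i^k(a,\sigma_{-i}).$$
Let $K_i^t$ be the stochastic matrix on $\Gamma_i$ whose off-diagonal entry $(a,b)$ is $\lambda_d^t$ if $d=(i,a,b)$ is enabled, and zero otherwise. Its diagonal entries are at least $\frac12$. Define
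$$\Pi_i^0=I,\qquad \Pi_i^t=\lim_{n\to\infty}\big(\Pi_i^{t-1}K_i^t\,\Pi_i^{t-1}\big)^n.$$

To see that the limit exists, assume inductively that $\Pi=\Pi_i^{t-1}$ is stochastic and idempotent. Write $K_i^t=(I+K')/2$ with $K'$ stochastic. The $n$-th power above equals $\Pi\big((I+\Pi K'\Pi)/2\big)^n$, and the powers of a lazy stochastic matrix converge. The limit is stochastic and idempotent, and it satisfies
$$\Pi_i^t\,\Pi_i^{t-1}=\Pi_i^t,\qquad \Pi_i^tK_i^t\,\Pi_i^{t-1}=\Pi_i^t.$$

Call $j$ a *parent* of $i$ if $j\to i$ is hard. All matrices of player $i$ depend only on the strategies of its parents. Player $i$ is *$t$-settled* in $\sigma$ if $\sigma_i\Pi_i^t=\sigma_i$. For $t\ge1$, a $t$-settled player is also $(t-1)$-settled, and
$$\sigma_iK_i^t\,\Pi_i^{t-1}=\sigma_i.\tag{4}$$

When the other strategies are understood, we write $v_i(\rho)$ for $v_i(\rho,\sigma_{-i})$.

**Lemma 11** (One step). Let $\sigma\in E_{t-1}$ be a profile, and let $\sigma_i^+=\sigma_iK_i^t$.

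a) The profile $(\sigma_i^+,\sigma_{-i})$ is safe.

b) If $W_i^t(\sigma)\ge0$, then $v_i(\sigma_i^+)\le_{\rm lex}v_i(\sigma_i)$.

c) If $v_i(\sigma_i^+)\ge_{\rm lex}v_i(\sigma_i)$, then $W_i^t(\sigma)\le0$. Moreover, $W_i^t(\sigma)=0$ then implies $w_d^t(\sigma)=0$ for every upper switch $d$ of $i$.

*Proof.* An enabled switch has level at least 1, so $g_d^0(\sigma)=0$. This gives a). Next,
$$v_i(\sigma_i)-v_i(\sigma_i^+)=\sum_{d\text{ enabled}}\lambda_d^t\,\big(g_d^1(\sigma),\dots,g_d^{L_i}(\sigma)\big),\tag{5}$$
where $d$ ranges over switches of $i$. Since $\sigma\in E_{t-1}$, the summand of $d$ vanishes before coordinate $\ell_t(d)$, and that coordinate equals $w_d^t(\sigma)$. A bottom switch thus contributes only to the last coordinate. An enabled upper switch $(i,a,b)$ contributes zero if $\lambda_d^t\sigma_i(a)=0$. Otherwise its first nonzero coordinate is positive and precedes the last.

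Suppose that $w_d^t(\sigma)>0$ for some upper switch $d$ of $i$. Its level is not 0, because $g_d^0(\sigma)\le0$, so $d$ is enabled. Then (5) is lexicographically positive. The conclusion of b) holds, and the hypothesis of c) fails.

Suppose instead that $w_d^t(\sigma)\le0$ for all upper switches of $i$. The enabled ones then contribute zero. So (5) equals $(0,\dots,0,\beta)$, where $\beta$ is the sum of $w_d^t(\sigma)$ over the bottom switches of $i$. Since $W_i^t(\sigma)$ is $\beta$ plus the nonpositive upper terms, b) and c) follow. ∎

### D. Settling the players

Assume Cond. 7. The hard arcs then form an acyclic graph. Call a set $D$ of players *closed* if no hard arc leaves it. Let $D_i$ consist of $i$ and all players reachable from $i$ by hard arcs. Both $D_i$ and $D_i\setminus\{i\}$ are closed. We use two facts.

**(F1)** Changing strategies inside a closed set does not change whether a player outside it is settled. Indeed, the parents of that player are also outside.

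**(F2)** Neither $v_i$ nor the matrices of $i$ depend on the strategies in $D_i\setminus\{i\}$. Otherwise there would be a hard path from $i$ to some $j$ and an arc $j\to i$, giving a cycle with at most one soft arc.

Thus, after player $i$ moves, we can settle everybody who defers to it without changing its private costs.

**Lemma 12.** The following statements hold for $0\le t\le T$.

**(A$_t$)** A safe profile in which every player is $t$-settled belongs to $E_t$.

**(B$_t$)** Let $D$ be closed and let $\sigma$ be safe. If $t\ge1$, assume that the players outside $D$ are $(t-1)$-settled. Then there is a safe profile $\sigma'$, equal to $\sigma$ outside $D$, in which all players of $D$ are $t$-settled. For any one prescribed $i\in D$ with no parent in $D$, we can require $\sigma_i'=\sigma_i\Pi_i^t$.

**(C$_t$)** If $\sigma$ is safe and the players outside $D_i$ are $t$-settled, then $v_i(\sigma_i\Pi_i^t)\le_{\rm lex}v_i(\sigma_i)$.

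*Proof.* All three statements are immediate for $t=0$. Let $t\ge1$ and assume them for $t-1$. We first bound the contribution of a settled player, and then prove the statements in order.

*1) Settled players.* Let $\sigma$ be safe, with all players $(t-1)$-settled and player $j$ $t$-settled. By (A$_{t-1}$), $\sigma\in E_{t-1}$. By Lemma 11a), the profile $(\sigma_jK_j^t,\sigma_{-j})$ is safe. By (F1), the players outside $D_j$ are still $(t-1)$-settled in it. Hence (4) and (C$_{t-1}$) give
$$v_j(\sigma_j)=v_j(\sigma_jK_j^t\,\Pi_j^{t-1})\le_{\rm lex}v_j(\sigma_jK_j^t).$$
Lemma 11c) now yields
$$W_j^t(\sigma)\le0,\quad\text{with equality only if }w_d^t(\sigma)=0\text{ for all upper switches }d\text{ of }j.\tag{6}$$

*2) Proof of (A$_t$).* If every player is $t$-settled, then $\sigma\in E_{t-1}$ and (6) holds for every $j$. By (2), each $W_j^t(\sigma)$ is zero. So all upper terms vanish, and $\sigma\in E_t$ by (3).

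*3) Proof of (B$_t$).* We use induction on $|D|$, the empty case being trivial. Take $i\in D$ with no parent in $D$, the prescribed one if there is one. We change only strategies in $D$, so the matrices of $i$ stay fixed. By (F1), the players outside $D$ stay $(t-1)$-settled.

We construct safe profiles $\sigma^0,\sigma^1,\dots$, equal to $\sigma$ outside $D$, in which all players are $(t-1)$-settled and
$$\sigma_i^0=\sigma_i\Pi_i^{t-1},\qquad \sigma_i^{n+1}=\sigma_i^nK_i^t\,\Pi_i^{t-1}.\tag{7}$$
Statement (B$_{t-1}$) gives $\sigma^0$. Given $\sigma^n$, statement (A$_{t-1}$) and Lemma 11a) show that $(\sigma_i^nK_i^t,\sigma_{-i}^n)$ is safe. Applying (B$_{t-1}$) to this profile gives $\sigma^{n+1}$.

By (7), $\sigma_i^n\to\sigma_i\Pi_i^t$. As $\Gamma_i$ is finite, the support of the limit is contained in that of $\sigma_i^n$ for large $n$. For such an $n$, the profile $(\sigma_i\Pi_i^t,\sigma_{-i}^n)$ is safe, and $i$ is $t$-settled in it. The set $D\setminus\{i\}$ is closed, and all players outside it are $(t-1)$-settled. The induction hypothesis for $D\setminus\{i\}$ gives $\sigma'$.

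*4) Proof of (C$_t$).* Construct the sequence (7) with $D=D_i$. All profiles in this step agree with $\sigma$ outside $D_i$. By (F2), they all define the same function $v_i(\cdot)$ and the same matrices for $i$.

Fix $n$, and apply (B$_t$) to $\sigma^n$ and the closed set $D_i\setminus\{i\}$. We obtain a safe profile $\tau$ with $\tau_i=\sigma_i^n$. By (F1), player $i$ is $(t-1)$-settled in $\tau$ and all other players are $t$-settled. Thus $\tau\in E_{t-1}$, and (6) gives $W_j^t(\tau)\le0$ for every $j\ne i$. By (2), $W_i^t(\tau)\ge0$. Therefore
$$v_i(\sigma_i^{n+1})\le_{\rm lex}v_i(\sigma_i^nK_i^t)\le_{\rm lex}v_i(\sigma_i^n).$$
The second inequality is Lemma 11b) at $\tau$. The first is (C$_{t-1}$) at the safe profile $(\sigma_i^nK_i^t,\sigma_{-i}^n)$. Applying (C$_{t-1}$) to $\sigma$ also gives $v_i(\sigma_i^0)\le_{\rm lex}v_i(\sigma_i)$.

It remains to pass to the limit. If the sequence $v_i(\sigma_i^n)$ is not constant, consider its first nonconstant coordinate. That coordinate is nonincreasing, so its limit is strictly below its initial value. In either case,
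$$v_i(\sigma_i\Pi_i^t)\le_{\rm lex}v_i(\sigma_i^0)\le_{\rm lex}v_i(\sigma_i).\qquad∎$$

*Proof that 1) implies 2) in Thm. 8.* Suppose that (1) has no solution in $\Delta(Z)$, and take the certificate of Lemma 10. Apply (B$_T$) with $D=\mathcal A$ to any point of $Z$. This gives a safe profile in which all players are $T$-settled. By (A$_T$), it belongs to $E_T=\emptyset$, which is absurd. So (1) has a solution in $\Delta(Z)$, and that solution is a CE by Lemma 9. ∎

### E. Computing the equilibrium

**Theorem 13.** Assume Cond. 7. Given $Z$ and the tables of rational metric values, a CE supported on $Z$ can be computed in polynomial time. It can be chosen to use at most $1+\sum_i(L_i+1)|\Gamma_i|^2$ joint actions.

*Proof.* Keep a counter $c(d)$ for each switch, initially zero, and let
$$F=\big\{\mu\in\Delta(Z):\ g_d^k(\mu)=0\text{ for }k<c(d),\ \ g_d^{c(d)}(\mu)\le0,\ \text{ for all }d\big\}.$$
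For each $d=(i,a,b)$ with $c(d)<L_i$, minimize $g_d^{c(d)}$ over $F$. If some minimum is zero, increase that counter by one and repeat.

Every solution of (1) belongs to $F$ initially. It remains in $F$ after an increase, because its gain at the old counter was zero. We proved above that a solution exists, so $F$ is never empty. There are at most $\sum_iL_i|\Gamma_i|^2$ increases, and all coefficients come directly from the input.

At termination every minimum is negative. Take the average of the minimizers, or any point of $F$ if there are none. This point satisfies (1), so it is a CE. Finally, choose a vertex of the polytope of distributions on $Z$ that have the same gains. It also satisfies (1), and its support is no larger than the number of defining equations. ∎

## IV. Independent Play and Shared Metrics

### A. On the existence of mixed NE

Without correlation, far fewer cycles can be tolerated.

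**Theorem 14.**

a) Suppose that every player has a safety metric ranked above all its private metrics. Then every game on the structure that has a safe set has a mixed NE if and only if the dependency graph is acyclic. In that case it has a pure NE.

b) Suppose that there are no safety metrics. Then every game on the structure has a mixed NE if and only if no directed cycle contains a hard arc.

*Proof.* In both counterexamples below, unmentioned metrics are zero and players off the cycle have one action. Each player's nonzero metrics form a chain, so a mixed NE uses only lexicographic best responses.

a) If the graph is acyclic, number the players so that all arcs point forward. Choose $\gamma\in Z$ to minimize the concatenation $(v_1,v_2,\dots)$ lexicographically. A switch of player $i$ that stays in $Z$ leaves $v_j$ unchanged for $j<i$, so it cannot decrease $v_i$. Thus the point mass at $\gamma$ satisfies (1).

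Conversely, take a cycle $1\to\dots\to n\to1$ and give its players the actions $\mathbb Z/3\mathbb Z$. Players 1 and 2 have the safety metric $\mathbf 1[\gamma_1=\gamma_2]$ above their private metrics, so $\{\gamma_1\ne\gamma_2\}$ is safe. The private metrics are
$$p_1=\mathbf 1[\gamma_1\ne\gamma_n+1],\qquad p_2=\mathbf 1[\gamma_2\ne\gamma_1+1]+\tfrac12\mathbf 1[\gamma_2=0],\tag{8}$$
and $p_i=\mathbf 1[\gamma_i\ne\gamma_{i-1}]$ for $i\ge3$.

In a mixed NE $\sigma$, each of players 1 and 2 uses only the least likely actions of the other. If their supports meet, both strategies therefore have full support, and so both are uniform. But against a uniform $\sigma_1$, action 0 is strictly worse for player 2.

The supports are thus disjoint, and one of the two strategies is pure. If $\sigma_1$ is pure at $x$, the unique best response of player 2 is $x+1$. So in either case $\sigma_2$ is pure, say at $y$. Players $3,\dots,n$ copy $y$, and player 1 plays $y+1$. Player 2 then prefers $y+2$, a contradiction.

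b) Suppose that no cycle contains a hard arc. Process the strongly connected components in topological order. The nonminimal metrics of a player $i$ in the current component depend only on its own action and on strategies already fixed. Restrict $i$ to the actions that minimize $(f_i^1,\dots,f_i^{L_i-1})$ lexicographically. Choose an ordinary mixed NE of the restricted component with costs $f_i^{L_i}$. The resulting profile satisfies (1) with $Z=\Gamma$.

Conversely, take a cycle $1\to\dots\to n\to1$ whose last arc is hard, with actions $\{0,1\}$. Player $i\ge2$ has cost $\mathbf 1[\gamma_i\ne\gamma_{i-1}]$. Player 1 ranks the cost $\mathbf 1[\gamma_1=\gamma_n]$ above the cost $\gamma_1$. Its best response is always unique, so it plays a pure action in any NE. All others copy this action, and player 1 then profits from changing it. ∎

### B. Sharing metrics at arbitrary ranks

Thm. 8 uses agreement only at the top of the preferences. One may ask whether agreement further down gives additional guarantees. We answer this for the division into personal and joint metrics used in [3].

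**Definition 15** (Sharing pattern and residual). A *sharing pattern* assigns to each player a finite poset of metric names. A name is either *personal* or *joint*. A personal name has one owner and depends only on that owner's action. A joint name may depend on all actions and may occur in any number of posets, at any positions. A game on the pattern assigns finite action sets to the players and one function to each name.

Call a player *active* while its poset is nonempty. Repeatedly remove, from all posets, a remaining name that is

- personal and maximal for its owner, or
- joint, and present and maximal in the poset of every active player.

The posets left when no removal is possible are the *residuals*.

A removable name stays removable when another is removed. Hence the residuals do not depend on the order of removals.

**Theorem 16.** Every game on a sharing pattern has a CE if and only if every residual is an antichain, possibly empty.

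*Proof. 1) Sufficiency.* Let $\Phi$ list the removed metrics in order of removal, and let $Z$ be the set of its lexicographic minimizers. Let $h_i$ be the sublist belonging to player $i$. It lists an upper set of $\mathsf P_i$ compatibly with the priorities.

Consider the initial segment of $\Phi$ removed while $i$ was active. It contains $h_i$, and its other entries are personal metrics of other players. So no change of action by $i$ at a point of $Z$ decreases $h_i$ lexicographically. If $i$ is inactive at the end, $h_i$ lists all its metrics. By Lemma 3, it then has no profitable deviation from any distribution on $Z$. If $i$ is active at the end, the segment is all of $\Phi$, and a change that preserves $h_i$ stays in $Z$.

Fix the inactive players at their actions in some point of $Z$. The corresponding slice of $Z$ is a safe set of the game among the active players, with the residual metrics regarded as private. These metrics are all minimal, so every arc is soft. Thm. 8 gives a CE on the slice, which is a CE of the whole game.

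*2) Necessity.* Suppose that the residual of player $j$ has a nonmaximal element $q$. Let $R$ be the set of its maximal elements. All maximal elements of residuals are joint, since otherwise they would be removable.

Each $r\in R$ is not removable, so there is an active player $i_r\ne j$ in whose residual $r$ is absent or nonmaximal. Choose a maximal element $r'$ of that residual, above $r$ if $r$ is present. In particular $r'\ne r$.

For each $r\in R$, let player $j$ control a bit $y_r$ and player $i_r$ control a bit $x_r$. A player's action is the vector of its bits. Put $s_r=\mathbf 1[x_r=y_r]$, and assign to each name $k$ the function
$$m^k=\sum_{r\in R}\Big((|R|+1)\,\mathbf 1[k=r]-\mathbf 1[k=r']\Big)s_r+\mathbf 1[k=q]\sum_{r\in R}y_r.$$
This respects the personal names, and all removed metrics are zero.

Let $\mu$ be a CE. If player $i_r$ overwrites $x_r$ with a constant, only $m^r$ and $m^{r'}$ change. By the choice of $r'$, this deviation is profitable whenever it increases the expectation of $s_r$. Hence
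$$s_r(\mu)\ \ge\ \max_{z\in\{0,1\}}\mu(y_r=z)\ \ge\ \tfrac12\ \ge\ \min_{z\in\{0,1\}}\mu(x_r=z)=:\beta_r.\tag{9}$$

Player $j$ can bring the expectation of $s_r$ to $\beta_r$ by overwriting $y_r$ with a constant. Suppose that $s_r(\mu)>\beta_r$ for every $r$. By overwriting each bit with a suitable probability, $j$ lowers all these expectations by the same $\delta>0$. Every metric in $R$ then falls by at least $\delta$. Any other metric of $j$ that changes lies below an element of $R$, so this deviation is profitable.

Thus (9) consists of equalities for some $r$. The bits $x_r$ and $y_r$ are then unbiased, and $s_r(\mu)=\frac12$. Overwriting $y_r$ with 0 preserves the expectation of $s_r$ and lowers $m^q$ by $\frac12$, with no other change. This deviation is profitable, a contradiction. ∎

## V. Driving Games with Posetal Preferences

### A. Equilibria of two scenarios

*a) Competing for position.* Two vehicles each choose one of three slots in a roundabout. Both first avoid choosing the same slot. Each then wants the slot just ahead of the other, and the second vehicle slightly dislikes slot 0. This is game (8) with $n=2$, so it has no pure or mixed NE.

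A signal can instead draw uniformly from the six collision-free pairs and tell each vehicle only its own slot. Any switch then collides with conditional probability $\frac12$, so this is a CE. A vehicle that learned the other's slot could change position without risk, which is why the recommendation must be private.

*b) Giving way.* Four vehicles rank collisions first, and some joint action is collision-free. Vehicle 2 must give way to vehicle 1, and vehicle 4 to vehicle 3. These duties are private metrics ranked above comfort. The lowest objective of vehicle 3 depends on vehicle 2, and that of vehicle 1 depends on vehicle 4. All other private metrics are personal. The dependency graph is
$$1\xrightarrow{\ \rm hard\ }2\xrightarrow{\ \rm soft\ }3\xrightarrow{\ \rm hard\ }4\xrightarrow{\ \rm soft\ }1.$$
By Thm. 8 there is a collision-free CE, whatever the finite trajectory sets and the values of the metrics. If the lowest objective of vehicle 1 may also depend on vehicle 2, the cycle $1\to2\to1$ has only one soft arc and the guarantee is lost.

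### B. Discussion

Zanardi et al. suggest considering players who are rational only up to a certain rank [3]. Thm. 8 gives a rank that can always be reached.

**Corollary 17.** In any finite posetal game with a safe set $Z$, delete every metric that lies strictly below a nonpersonal private metric. The truncated game has a CE supported on $Z$.

*Proof.* Every remaining nonpersonal private metric is minimal. Giving the personal metrics singleton scopes leaves no hard arc, so Thm. 8 applies. ∎

The counterexample in Sec. III-A with $n=2$ shows that keeping one further metric of one player can destroy existence.

The theorem also describes the effect of augmentation, the refinement of [3] that appends a new lowest metric. Appending a personal metric turns every arc into that player hard. The CE guarantee therefore survives such an augmentation by all players exactly when the dependency graph is acyclic.

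The results have limits. The negative statements exhibit one game without equilibrium on each offending structure, and other games on it may still have equilibria. The algorithm needs to know the preferences. It is polynomial in the cost tables, which grow exponentially with the number of players.

## VI. Conclusions

We characterized the structures that guarantee correlated equilibria in finite posetal games with a safe set, when priorities apply to expected metrics. Every cycle of private dependence must pass through minimal metrics at least twice. Under this condition a mediator can keep play in the safe set while respecting every priority exactly, even where no mixed Nash equilibrium exists. For personal and joint metrics, we also characterized the guarantee under arbitrary sharing.

Two questions remain open. The first is to combine the two characterizations, allowing both restricted scopes and sharing at arbitrary ranks. The second is to find conditions under which the existence theorem extends to continuous trajectory spaces.
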